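\documentclass[10pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\tr}{\mathrm{tr}\,}
\newcommand{\Ai}{\mathrm{Ai}}
\newcommand{\done}{\hfill$\Box$\medskip}

\begin{document}

\title{Airy Corrections to the Transient Distribution of Markovian Many-Server Queueing Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We consider open Markovian networks of many-server queues, with smooth time-dependent rates and possibly with abandonment, in which the arrival rates and the numbers of servers are proportional to a large parameter $n$. For a fixed time and any two scaled states with positive coordinates, we prove that the transition probability is $\exp[-nI-n^{1/3}J+o(n^{1/3})]$. Here $I$ is the usual action. The coefficient $J$ is the integral of an Airy-type eigenvalue over the times at which a most likely path holds some station exactly at capacity, minimized over the most likely paths. No uniqueness or non-degeneracy of these paths is assumed. The new term is positive already for an $M(t)/M/n$ queue under a slowly growing overload, and it also occurs in the steady state tail of a two-station network with constant rates. In these cases the geometrical optics (WKB) approximation with an algebraic prefactor is false. When a unique most likely path traps a single station at capacity, we show that the conditioned population of that station fluctuates on the scale $n^{1/3}$, and we find its occupation law. When all most likely paths instead cross the capacity levels transversally, one at a time, we prove that geometrical optics has relative error $o(1)$, in a form that remains valid at phase transitions and cusps.
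\end{abstract}

\section{Introduction}

We consider a network of $d$ stations, in which station $k$ has $nc_k$ exponential servers and customers arrive in Poisson streams whose rates are proportional to $n$. The departure rate from a station is a linear function of its population up to the level $nc_k$, and has a different slope above that level. Thus in the scaled state space the rates are continuous, but have a corner along each ``interface'' $x_k=c_k$. For a single station near critical loading this corner survives in the diffusion limit of Halfin and Whitt \cite{hal}, whose transient density was expressed in terms of parabolic cylinder functions by van Leeuwaarden and Knessl \cite{lee}.

Zhen and Knessl \cite{zhe} expanded that density for large drift. They found that the interface bends the most likely paths, or rays, so that caustics, a cusp and a curve of phase transitions appear. Away from the cusp they also recovered their formulas by geometrical optics, which postulates an exponential multiplied by a slowly varying amplitude. This second derivation is formal. However, it needs no exact solution, and it has been applied to many other queueing models (see, for example, \cite{kne}, \cite{yan}, \cite{dom}). Since networks and time-dependent models can seldom be solved exactly, one would like to know whether the method is correct for many-server systems in general, and what replaces it if it is not.

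The rigorous theory has not answered this question. Mandelbaum, Massey and Reiman \cite{mmr} obtained fluid and diffusion limits for these networks, which describe the typical states. Large deviations theory \cite{dew}, \cite{shw} describes the other states, but only up to a factor $e^{o(n)}$. Sharp asymptotics are classical for diffusions with smooth coefficients \cite{mol}, \cite{fle}, and prefactors for jump processes with smooth rates are computed in \cite{gra}. For quadratic Hamilton-Jacobi equations with Lipschitz semiconcave data, the optimal vanishing viscosity rate found in \cite{cha} likewise corresponds to an algebraic prefactor. The smoothness assumed in these sharp results fails at a many-server interface.

Here we show that a corner in the rates can change the form of the answer. A most likely path may join an interface tangentially and creep along it, although nothing prevents the process from crossing. For all networks in the class defined in section 2, all fixed times and all scaled end states with positive coordinates, we prove that the transition probability $P_n$ satisfies
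\begin{equation}\label{1_main}
\log P_n=-nI-n^{1/3}J+o(n^{1/3}),
\end{equation}
and we identify $J$ as an integral over the creeping portions of the path. If $J>0$ then $e^{nI}P_n$ decays faster than any power of $n$, so no choice of amplitude can repair the usual ansatz. We show that this happens on an open set of end states for an $M(t)/M/n$ queue. It also happens for a stationary tail probability in a network with constant rates. In the other direction, we prove that geometrical optics is asymptotically exact when the most likely paths cross the interfaces transversally, one at a time. This covers the stable $M/M/n$ queue with constant rates and end states off the interface, which is the fixed-load counterpart of the model in \cite{zhe}.

Terms of order $n^{1/3}$ that involve Airy functions are familiar in the presence of a hard obstacle. They occur for the creeping rays of diffraction theory \cite{kel}, from which we take the name, and for the heat kernel outside a convex body \cite{ike}, \cite{hsu}. Squared Airy laws occur for Brownian motion above a curved barrier \cite{fer} and for area-tilted random walks above a wall \cite{iof}. In those problems the confinement is imposed. In ours it is selected by the variational problem, and a general theorem must allow several competing paths, several interfaces at once, and contact sets of unknown structure. Our upper bound uses the weighted $L^2$ method of Davies \cite{dav}, with a time-dependent weight as in \cite{nor}. The main new step is to construct the weight from a perturbed action that rewards a path for leaving the interface, and to prove that this reward is never collected. For transversal rays we use a change of measure along a field of extremals, as in \cite{fle}, and the intermediate point method of Molchanov \cite{mol}.

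The results are stated and interpreted in section 2. Section 3 collects the properties of the rays and some identities. We treat creeping rays in section 4 and crossing rays in section 5, and section 6 works out the two examples.

\section{Summary of results}

We label the stations $1,\dots,d$ and let $0$ stand for the outside. The possible moves of a customer are the edges $(k,l)$, $k\ne l$, of a strongly connected directed graph on $\{0,1,\dots,d\}$. We identify $(k,l)$ with the jump $j=e_l-e_k$ of the population vector $Q(t)$, where $e_0=0$. We put $X=Q/n$, and the jump $j$ occurs at rate $n\,r_j(t,X)$, with
\begin{equation}\label{2_rates}
r_{0l}=\lambda_l(t),\qquad r_{kl}(t,x)=\mu_{kl}(t)\min(x_k,c_k)+\theta_{kl}(t)(x_k-c_k)^+,\quad k\ge1 .
\end{equation}
Here $c_k>0$, and on the edges of the graph $\lambda_l>0$, $\mu_{kl}>0$ and $\theta_{kl}\ge0$ are smooth functions on a fixed interval $[0,T]$. The $\mu_{kl}$ describe service and routing, and the $\theta_{kl}$ describe abandonment. For lattice points $x_n,y_n\in n^{-1}\ZZ_+^d$ we study
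$$P_n=\PP\big[X(T)=y_n\,\big|\,X(0)=x_n\big].$$

The Hamiltonian and the Lagrangian are
$$H(t,x,p)=\sum_jr_j(t,x)\big(e^{p\cdot j}-1\big),\qquad L(t,x,v)=\sup_p\big[p\cdot v-H(t,x,p)\big].$$
As a function of $x_k$, $H$ has slope $m_k$ below $c_k$ and slope $m_k-\kappa_k$ above it, where (with $p_0=0$)
\begin{equation}\label{2_kappa}
m_k=\sum_l\mu_{kl}\big(e^{p_l-p_k}-1\big),\qquad \kappa_k=\sum_l(\mu_{kl}-\theta_{kl})\big(e^{p_l-p_k}-1\big).
\end{equation}
The action of an absolutely continuous path $\omega$ in $[0,\infty)^d$ is $\cS(\omega)=\int_0^TL(t,\omega,\dot\omega)\,dt$, and other paths have infinite action. We let $I(x,y)$ be the least action of a path from $x$ to $y$, and write $I_{s,t}$ when the time interval is $[s,t]$.

A \emph{ray} is a Lipschitz path $\gamma$ in $(0,\infty)^d$, together with a Lipschitz momentum $p$, such that almost everywhere
\begin{equation}\label{2_ray}
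\dot\gamma=H_p(t,\gamma,p),\qquad \dot p_k=-m_k+\sigma_k\kappa_k,\qquad
\left\{\begin{array}{ll}
\sigma_k=0, & \gamma_k<c_k\\
0\le\sigma_k\le1,\ \ \kappa_k\ge0, & \gamma_k=c_k\\
\sigma_k=1, & \gamma_k>c_k.
\end{array}\right.
\end{equation}
We show in Lemma \ref{lemma2} that for $x,y\in(0,\infty)^d$ paths of least action exist and are rays. We call them \emph{optimal rays}.

Along a ray we let $A(t)=H_{pp}(t,\gamma(t),p(t))$, which is a positive definite matrix, and define the non-negative convex potential
\begin{equation}\label{2_u}
u_t(\xi)=\sum_{k:\ \gamma_k(t)=c_k}\kappa_k(t)\big[\xi_k^+-\sigma_k(t)\,\xi_k\big],\quad\xi\in\RR^d .
\end{equation}
The bottom of the spectrum of $-\frac12\nabla\cdot A(t)\nabla+u_t$ is
\begin{equation}\label{2_Lambda}
\Lambda(t)=\inf\bigg\{\int_{\RR^d}\Big[\frac12\nabla\phi\cdot A(t)\nabla\phi+u_t\phi^2\Big]d\xi:\ \int_{\RR^d}\phi^2\,d\xi=1\bigg\},
\end{equation}
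and this is a bounded measurable function of $t$. Our main result is the following.

\begin{theorem}\label{theorem1}
Let $x,y\in(0,\infty)^d$, $x_n=x+O(1/n)$ and $y_n=y+O(1/n)$. Then as $n\to\infty$
\begin{equation}\label{2_th1}
\log P_n=-n\,I(x,y)-n^{1/3}J(x,y)+o(n^{1/3}),\qquad J(x,y)=\inf_\gamma\int_0^T\Lambda(t)\,dt,
\end{equation}
where the infimum is over the optimal rays from $x$ to $y$.
\end{theorem}

We say that station $k$ is \emph{trapped} at time $t$ if $\gamma_k=c_k$, $\kappa_k>0$ and $0<\sigma_k<1$. Then $u_t$ is at least a positive multiple of $|\xi_k|$, and $\Lambda(t)>0$. If no station is trapped then $u_t$ vanishes on an orthant, and $\Lambda(t)=0$. Thus the integral in (\ref{2_th1}) is positive precisely when some station is trapped for a positive amount of time, and we then say that the ray creeps. If only station $k$ is on its interface and it is trapped, a linear change of variables reduces (\ref{2_Lambda}) to one dimension and gives
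\begin{equation}\label{2_one}
\Lambda(t)=\Big(\frac{A_{kk}}{2}\Big)^{1/3}\kappa_k^{2/3}\,\mathcal{E}(\sigma_k).
\end{equation}
Here $\mathcal E(\sigma)$ is the lowest eigenvalue of $-d^2/d\xi^2+\xi^+-\sigma\xi$. By matching Airy functions at $\xi=0$, it is the minimal positive root of
\begin{equation}\label{2_airy}
\sigma^{1/3}\,\frac{\Ai'}{\Ai}\Big(-\frac{\mathcal E}{\sigma^{2/3}}\Big)+(1-\sigma)^{1/3}\,\frac{\Ai'}{\Ai}\Big(-\frac{\mathcal E}{(1-\sigma)^{2/3}}\Big)=0 .
\end{equation}
For example, $\mathcal E(1/2)\approx0.642$.

The power $1/3$ has a simple explanation. At a trapped station a surplus or deficit of $w$ customers costs of order $w$ per unit time in the exponent. Confining a random walk with jump rate $n$ to a window of width $w$ costs of order $n/w^2$. These balance when $w=n^{1/3}$. The next result shows that the conditioned process does live on this scale, which is finer than the Halfin-Whitt scale $n^{1/2}$, and it gives a meaning to the multiplier $\sigma_k$.

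\begin{theorem}\label{theorem2}
In Theorem \ref{theorem1} suppose that the optimal ray is unique, that station $k$ is trapped during $[t_1,t_2]$, and that $\gamma_l\ne c_l$ on this interval for $l\ne k$. Let $\phi_t$ be the $L^2$-normalized ground state of $-\frac12A_{kk}\,d^2/d\xi^2+\kappa_k(\xi^+-\sigma_k\xi)$ on $\RR$. Then, conditionally on $X(T)=y_n$, for every bounded Lipschitz function $g$,
\begin{equation}\label{2_th2}
\int_{t_1}^{t_2}g\Big(\frac{Q_k(t)-nc_k}{n^{1/3}}\Big)dt\ \longrightarrow\ \int_{t_1}^{t_2}\!\!\int_\RR g(\xi)\,\phi_t(\xi)^2\,d\xi\,dt
\end{equation}
in probability. Also, the time in $[t_1,t_2]$ during which all servers at station $k$ are busy converges in probability to $\int_{t_1}^{t_2}\sigma_k(t)\,dt$.
\end{theorem}

We next give the complementary result. We call a ray a \emph{crossing ray} if it meets the interfaces only at finitely many interior times $\tau_i$, and at each $\tau_i$ exactly one station $k_i$ is on its interface, with $\dot\gamma_{k_i}(\tau_i)\ne0$. The end point of such a ray depends smoothly on the initial data. We call the ray \emph{non-degenerate} if the matrix $\partial\gamma(T)/\partial p(0)$ is invertible, which means that the end point is not on a caustic of this ray. In that case we define the amplitude
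\begin{equation}\label{2_G}
G(x,y)=\bigg|\det\frac{\partial\gamma(T)}{\partial p(0)}\bigg|^{-1/2}\exp\bigg[-\frac12\int_0^T\tr B(t)\,dt\bigg],\qquad B_{kl}(t)=\frac{\partial^2H}{\partial p_k\partial x_l}(t,\gamma(t),p(t)).
\end{equation}

\begin{theorem}\label{theorem3}
Let $x,y\in(0,\infty)^d$, suppose that every optimal ray from $x$ to $y$ is a crossing ray, and let $x_n\to x$ and $y_n\to y$ at any rate.
\begin{enumerate}
\item[(i)] If the optimal ray is unique and non-degenerate, then the same holds for all nearby end points, $I$ and $G$ are smooth near $(x,y)$, and
\begin{equation}\label{2_th3_1}
P_n\sim(2\pi n)^{-d/2}\,G(x_n,y_n)\,e^{-nI(x_n,y_n)}.
\end{equation}
\item[(ii)] In general, let $s\in(0,T)$ be a time at which no optimal ray is on an interface (any small $s$ will do). Let $\mathcal N$ be a sufficiently small compact neighborhood of the set of positions of the optimal rays at time $s$. Then (i) applies to $(x,w)$ on $[0,s]$ and to $(w,y)$ on $[s,T]$ for all $w\in\mathcal N$, and
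\begin{equation}\label{2_th3_2}
P_n\sim\frac{1}{(2\pi)^{d}}\int_{\mathcal N}G_{0,s}(x_n,w)\,G_{s,T}(w,y_n)\,e^{-n[I_{0,s}(x_n,w)+I_{s,T}(w,y_n)]}\,dw .
\end{equation}
\end{enumerate}
\end{theorem}

The integrand in (\ref{2_th3_2}) is smooth and positive. At a phase transition its exponent has several global maxima, and at a cusp it has a degenerate one. Since $y_n$ may approach $y$ at any rate, the transition layers around such points are included. We check in section 5 that for the stable $M/M/n$ queue with constant rates the hypothesis holds whenever $x,y\ne1$.

The last theorem shows that small changes to that model already produce creeping.

\begin{theorem}\label{theorem4}
We have the following two cases in which the $n^{1/3}$ term is present.
\begin{enumerate}
\item[(i)] Consider the $M(t)/M/n$ queue with unit service rate and arrival rate $n\lambda(t)$, where $0<\dot\lambda<2\lambda(\sqrt\lambda-1)$ on $[0,T]$. Put $\sigma=1-\dot\lambda/[2\lambda(\sqrt\lambda-1)]$. Then
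\begin{eqnarray}\label{2_th4_1}
\log\PP\big[Q(T)=n\,\big|\,Q(0)=n\big]&=&-n\int_0^T\big(\sqrt\lambda-1\big)^2dt\nonumber\\
&&-\,n^{1/3}\int_0^T\lambda^{1/6}\big(\sqrt\lambda-1\big)^{2/3}\mathcal E(\sigma)\,dt+o(n^{1/3}).
\end{eqnarray}
Moreover $J(x,y)>0$ for all $(x,y)$ in a neighborhood of $(1,1)$.
\item[(ii)] Let customers arrive at the constant rate $n\lambda$, $\lambda>1$, to a station with $n$ servers, at which the service and abandonment rates are both $1$. With probability $b\in(0,1)$ a served customer moves on to an infinite-server station with service rate $\nu\in(0,2)$, and all other customers leave. For every sufficiently large $y$ there are constants $I_\infty(y)$ and $J_\infty(y)>0$, given in (\ref{6_IJ}), such that in steady state
\begin{equation}\label{2_th4_2}
\log\PP[Q_2\ge ny]=-n\,I_\infty(y)-n^{1/3}J_\infty(y)+o(n^{1/3}).
\end{equation}
\end{enumerate}
\end{theorem}

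We do not determine the terms beyond $n^{1/3}$ for creeping rays. Also, Theorems \ref{theorem1}--\ref{theorem3} are for fixed $T$, and (\ref{2_th4_2}) is the only steady state result that we prove.

\section{Properties of the rays}

From now on $C$ and $c$ denote positive constants that do not depend on $n$. Since the graph is strongly connected, each of the vectors $\pm e_k$ is a sum of jumps.

We use the following upper bound of Dupuis, Ellis and Weiss \cite[Theorem 1.1]{dew}. The sets $\{\omega:\cS(\omega)+|\omega(0)|\le C\}$ are compact in the uniform norm, and if $X(0)=x_n\to x$ then for every closed set $\mathcal F$ of paths
$$\limsup_{n\to\infty}n^{-1}\log\PP[X\in\mathcal F]\le-\inf\{\cS(\omega):\ \omega\in\mathcal F,\ \omega(0)=x\}.$$
The result is stated in \cite{dew} for bounded coefficients that do not depend on time. To apply it we adjoin $t$ as a coordinate and cut off the rates at a high level. The cutoff is harmless, because the total population grows only through Poisson arrivals, and $L\ge\sum_kv_k-C$. It follows that if also $y_n\to y$, then for each $\delta>0$ there is $c>0$ such that for large $n$
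\begin{equation}\label{3_local}
\PP\big[X(T)=y_n,\ \|X-\gamma\|_\infty\ge\delta\textrm{ for every minimizer }\gamma\big]\le e^{-n[I(x,y)+c]}.
\end{equation}

We shall need the Euler-Lagrange conditions for a slightly more general functional. Fix a compact box in $(0,\infty)^d$. Let $\bar H$ and $\bar L$ be obtained from $H$ and $L$ by replacing $x\in\RR^d$ with the nearest point of the box. Let $W(t,x)=\sum_kW_k(t,x_k)$, where each $W_k$ is piecewise constant in $t$, and continuous and piecewise linear in $x_k$, with finitely many pieces. We write $\partial_k^\pm$ for one-sided derivatives in $x_k$.

\begin{lemma}\label{lemma1}
Suppose that $\omega$ minimizes $\int(\bar L-W)\,dt$ over an interval, among uniformly close paths with the same end points. Then $q=\bar L_v(t,\omega,\dot\omega)$ is Lipschitz, $\dot\omega=\bar H_p(t,\omega,q)$, and almost everywhere
\begin{equation}\label{3_EL}
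-\partial_k^-(\bar H+W)\le\dot q_k\le-\partial_k^+(\bar H+W),\qquad |q|+|\dot q|\le C(1+|\dot\omega|).
\end{equation}
The constant depends only on the network, the box and the slopes of $W$.
\end{lemma}

\noindent\emph{Proof.} The rates in $\bar H$ are bounded above and below, and $\max_jq\cdot j\ge c|q|$. Taking the inner product of $v=\bar H_p(t,x,q)$ with $q$, we find that $|q|+\sum_je^{q\cdot j}\le C(1+|v|)$. Hence the derivatives of $\bar L$ in $x$ and $v$ are $O(1+|v|)$. By dominated convergence we may take the right derivative at $\varepsilon=0$ of the functional along $\omega+\varepsilon\varphi$, for Lipschitz $\varphi$. It equals
\begin{equation}\label{3_first}
\int\Big\{q\cdot\dot\varphi-\sum_k\big[\varphi_k^+\,\partial_k^+(\bar H+W)-\varphi_k^-\,\partial_k^-(\bar H+W)\big]\Big\}dt,
\end{equation}
and this is non-negative if $\varphi$ vanishes at the end points. Using $\pm\varphi$ we see that $q$ is absolutely continuous, with $|\dot q|\le C(1+|\dot\omega|)$. So $q$ is bounded, $\dot\omega=\bar H_p$ is bounded, and $q$ is Lipschitz. We now integrate by parts and take $\varphi$ to be $e_k$ times a function of one sign, which gives (\ref{3_EL}). \done

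For $W=0$ and paths inside the box, (\ref{3_EL}) is the same as (\ref{2_ray}). We also note a consequence of (\ref{3_first}). If the final point of $\omega$ is moved by bending the path over a time interval of length $h$, the functional changes at the rate $q+O(h)$. For the initial point the rate is $-q+O(h)$.

\begin{lemma}\label{lemma2}
For $x,y\in(0,\infty)^d$ minimizers of the action exist, and each is a ray. If $(x_n,y_n)\to(x,y)$, any sequence of optimal rays from $x_n$ to $y_n$ has a subsequence that converges uniformly, together with the momenta, to an optimal ray from $x$ to $y$. The function $I$ is locally Lipschitz.
\end{lemma}

\noindent\emph{Proof.} The straight path has finite action, so existence follows from compactness. Suppose that a minimizer $\gamma$ first meets the boundary of the orthant at time $\tau\in(0,T)$. By Lemma \ref{lemma1} it is a ray on compact subintervals of $[0,\tau)$, and on some interval $[T',T]$. The rates are nondecreasing and Lipschitz in $x$, so $H(t,x+\varepsilon e_k,p)\ge H(t,x,p)-C\varepsilon$ for all $p$ and $\varepsilon>0$. Therefore $L(t,x+\varepsilon e_k,v)\le L(t,x,v)+C\varepsilon$.

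Fix $t\in(0,\tau)$. We shift $\gamma$ by $\varepsilon e_k$ on $[t,T']$, creating the shift just before $t$ and removing it linearly over $[T',T]$. Minimality gives $p_k(t)\ge-C$, with $C$ independent of $t$. Also $\dot p_k\le C$, by (\ref{2_kappa}) and (\ref{2_ray}). Thus $p$ is bounded on $[0,\tau)$. But then $\dot\gamma_k\ge-C\gamma_k$ for every $k$, and the boundary cannot be reached. So $\gamma$ is a ray on $[0,T]$.

Adding an affine function of $t$ to $\gamma$ shows that $\limsup I(x_n,y_n)\le I(x,y)$. Hence a subsequence of the given rays $\gamma_n$ converges to a minimizer, and eventually lies in a fixed box. There $L\ge|v|-C$, so $\int|\dot\gamma_n|\,dt$ is bounded. By (\ref{3_EL}) the momenta are uniformly bounded, and then uniformly Lipschitz, which gives their convergence. Since nearby optimal rays lie in one box and have bounded speed, the same affine shift shows that $I$ is locally Lipschitz. \done

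We next record three identities. For a Lipschitz function $\psi(t,z)$ put
\begin{equation}\label{3_aV}
a_j(t,z)=r_j(t,z)\,e^{n[\psi(t,z+j/n)-\psi(t,z)]},\qquad V=n\Big[\psi_t+\sum_j(a_j-r_j)\Big],
\end{equation}
and let $\PP^\psi$ be the law of the chain with rates $na_j$. The likelihood ratio for jump processes gives, for any non-negative functional $F$ of the path on $[s,t]$,
\begin{equation}\label{3_tilt}
\EE\Big[F\,e^{n\psi(t,X(t))-n\psi(s,X(s))}\Big]=\EE^\psi\Big[F\exp\int_s^tV(\tau,X(\tau))\,d\tau\Big].
\end{equation}

Now take any chain with rates $na_j$ and any potential $V$. Let $f(t,z)$ be the expectation of $\exp\int V$ on the event that $X(t)=z$ and that the chain has stayed in a given set, on which $a_j$ and $V$ are bounded. We write $\Delta_jf(z)=f(z+j/n)-f(z)$, and $\|\cdot\|$ for the $\ell^2$ norm. We multiply the forward equation by $f$, sum over $z$, and use $2f(z)f(z+j/n)=f(z)^2+f(z+j/n)^2-(\Delta_jf)^2$. This yields
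\begin{equation}\label{3_energy}
\frac12\frac{d}{dt}\|f\|^2=\sum_z\Big\{V+\frac n2\sum_j\big[a_j(t,z-j/n)-a_j(t,z)\big]\Big\}f^2-\frac n2\sum_{z,j}a_j(\Delta_jf)^2 .
\end{equation}

Finally, to a ray we attach the affine phase $\ell(t,z)=\int_0^tL(\tau,\gamma,\dot\gamma)\,d\tau+p(t)\cdot(z-\gamma(t))$. From (\ref{2_ray}) and $(\gamma_k-c_k)^+=\sigma_k(\gamma_k-c_k)$ we obtain
\begin{equation}\label{3_U}
\ell_t+H(t,z,p(t))=-U(t,z),\qquad U(t,z)=\sum_k\kappa_k(t)\big[(z_k-c_k)^+-\sigma_k(t)(z_k-c_k)\big].
\end{equation}
Thus for $\psi=\ell$ we have $a_j=r_je^{p\cdot j}$ and $V=-nU$. By differentiating $\ell(t,\omega(t))$ we also see that for any path $\omega$ with the same end points as $\gamma$,
\begin{equation}\label{3_excess}
\cS(\omega)-\cS(\gamma)=\int_0^T\big[L(t,\omega,\dot\omega)-p\cdot\dot\omega+H(t,\omega,p)\big]dt+\int_0^TU(t,\omega)\,dt .
\end{equation}
The first integrand is non-negative, and vanishes only when $\dot\omega=H_p(t,\omega,p)$. This differential equation has a Lipschitz right side. Hence \emph{a ray along which every $\kappa_k$ is non-negative is the unique optimal ray between its end points.}

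\section{Analysis for creeping rays}

Here we prove Theorems \ref{theorem1} and \ref{theorem2}. We fix an arbitrary ray $(\gamma,p)$ on $[0,T]$. We call $t\in(0,T)$ \emph{regular} if it is a Lebesgue point of $\dot p$, if (\ref{2_ray}) holds at $t$, and if $\dot\gamma_k(t)=\ddot\gamma_k(t)=0$ whenever $\gamma_k(t)=c_k$. Almost every $t$ is regular, since $\dot\gamma$ is Lipschitz and the derivative of a Lipschitz function vanishes almost everywhere on a level set. We begin with the lower bound. Its second case will be used in section 6.

\begin{lemma}\label{lemma3}
Let $y_n=\gamma(T)+O(1/n)$. Suppose either that $X(0)=\gamma(0)+O(1/n)$, or that $\gamma(0)$ is on no interface and $X(0)=\gamma(0)+o(n^{-1/3})$. Then
$$\liminf_{n\to\infty}\,n^{-1/3}\log\EE^\ell\Big[e^{-n\int_0^TU(t,X)\,dt};\ X(T)=y_n\Big]\ge-\int_0^T\Lambda(t)\,dt .$$
\end{lemma}

\noindent\emph{Proof.} In the first case put $\widehat\gamma=\gamma$. In the second put $\widehat\gamma=\gamma+(X(0)-\gamma(0))(1-t/\tau)^+$, where $\tau\in(0,T)$ is such that $\gamma$ avoids the interfaces on $[0,\tau]$. We consider $Z=n^{2/3}(X-\widehat\gamma)$ in the fast time $n^{1/3}t$. While $Z$ is bounded, its jumps are $O(n^{-1/3})$, its drift under $\PP^\ell$ is $o(1)$, and its covariance rate is $A(t)+o(1)$. So if we start $Z$ at times $t_n\to t$ from points $z_n\to z$, the martingale central limit theorem shows that it converges, on bounded intervals of fast time, to a Brownian motion $\mathcal B$ with covariance $A(t)$ and $\mathcal B(0)=z$.

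In fast time the potential is $n^{2/3}U$, which is bounded while $Z$ is bounded. We divide $[0,T]$ into blocks of fast length $N\ge2$, leaving a final piece of fast length between $1$ and $N+1$. Let $t$ be regular. On the block containing $t$, the terms of $U$ with $\gamma_k(t)\ne c_k$ vanish for bounded $Z$ and large $n$. For the other terms $n^{2/3}(\gamma_k-c_k)\to0$ uniformly on the block, and $\sigma_k\kappa_k$ tends to its value at $t$ in mean over the block. Hence the integral of the potential over this block converges in law to $\int_0^Nu_t(\mathcal B)$, jointly with $Z$.

Let $e^{-Nw_n(t)}$ be the least value, over starting states with $|Z|\le1$, of the expectation of $e^{-n\int U}$ over the block containing $t$, taken on the event that $|Z|\le1$ at its end. Let $w_n=0$ on the final piece. By considering paths with $|Z|\le2$ we see that $w_n$ is bounded above, uniformly in $t$ and large $n$. For regular $t$,
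$$\limsup_{n\to\infty}w_n(t)\le w^N(t)\equiv-\frac1N\log\inf_{|z|\le1}\EE_z\Big[e^{-\int_0^Nu_t(\mathcal B)};\ |\mathcal B(N)|<1\Big],$$
and $w^N(t)$ is bounded above uniformly in $t$ and $N$.

Let $\Lambda^R$ and $\phi^R>0$ be the principal Dirichlet eigenvalue and eigenfunction of the operator in (\ref{2_Lambda}) on the ball of radius $R>1$. By the Feynman-Kac formula, the paths that stay in this ball up to time $N-1$ have weight at least $e^{-(N-1)\Lambda^R}\phi^R(z)/\max\phi^R$. Returning to the unit ball in the last unit of time costs a factor that does not depend on $N$. Since $\Lambda^R\downarrow\Lambda(t)$ as $R\to\infty$, we get $\limsup_Nw^N(t)\le\Lambda(t)$. By the Markov property the full blocks together contribute at least $\exp(-n^{1/3}\int w_n\,dt)$. Two applications of Fatou's lemma give $\limsup_N\limsup_n\int w_n\,dt\le\int\Lambda\,dt$.

It remains to hit $y_n$ exactly. Fix $\eta\in(0,1)$. With probability bounded below, $|Z|\le2$ during the final piece up to the time $T-\eta n^{-2/3}$, and $|Z|\le\eta$ at that time. Then $y_n$ can be reached by a prescribed sequence of $N'\le C\eta n^{1/3}$ jumps. The probability that exactly these jumps occur in the remaining time is at least
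$$e^{-C\eta n^{1/3}}\,\frac{(c\,\eta n^{1/3})^{N'}}{N'!}\ge e^{-C'\eta n^{1/3}},$$
with $C'$ independent of $\eta$. On these paths $n\int U$ over the final piece is bounded. We let $n\to\infty$, then $\eta\to0$ and $N\to\infty$. \done

Applying (\ref{3_tilt}) with $\psi=\ell$ and Lemma \ref{lemma3} to each optimal ray gives the lower bound in (\ref{2_th1}).

The upper bound cannot be read off from the same formula, since $U$ takes negative values when some $\kappa_k<0$. We shall use (\ref{3_energy}) with a different phase, and we first estimate the lattice version of $\Lambda(t)$. For regular $t$ put $a_j^\circ=r_j(t,\gamma(t))e^{p(t)\cdot j}$, so that $A(t)=\sum_ja_j^\circ\,jj^{\mathsf T}$. Let
\begin{equation}\label{4_Lambdan}
\Lambda_n(t)=\inf_{\|f\|=1}\bigg\{\frac n2\sum_ja_j^\circ\|\Delta_jf\|^2+n\sum_zu_t(z-\gamma(t))f(z)^2\bigg\}.
\end{equation}

\begin{lemma}\label{lemma4}
We have $\liminf_{n\to\infty}n^{-1/3}\Lambda_n(t)\ge\Lambda(t)$.
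\end{lemma}

\noindent\emph{Proof.} We need only consider $f$ for which the expression in braces is $O(n^{1/3})$, so that $\|\Delta_jf\|\le Cn^{-1/3}$. We use the variable $n(z-\gamma(t))$ and extend $f$ to $\RR^d$ as a step function on unit cubes. Translating $f$ by a vector $v$ then changes it by at most $C(1+|v|)n^{-1/3}$ in $L^2$. Let $\phi$ be the convolution of $f$ with a Gaussian density of width $n^{1/6}$. The translation bound gives $\|\phi-f\|_{L^2}\le Cn^{-1/6}$ and $\|\nabla^2\phi\|_{L^2}\le Cn^{-1/2}$. By Taylor's formula and Jensen's inequality,
$$\|j\cdot\nabla\phi\|_{L^2}\le\|\Delta_jf\|+Cn^{-1/2},\qquad\int u_t\phi^2\le n\sum_zu_t(z-\gamma(t))f(z)^2+Cn^{1/6}.$$
On the other hand, $u_t$ is homogeneous of degree one, so rescaling (\ref{2_Lambda}) gives
$$\int\Big[\frac n2\nabla\phi\cdot A\nabla\phi+u_t\phi^2\Big]\ge n^{1/3}\Lambda(t)\int\phi^2 .$$
The lemma follows. \done

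The next lemma is the main step. For a time window $[s,t]=[t_0-h,t_0+h]\subset[0,T]$, let $P_n^h(x',y')$ be the probability that $X$ goes from $x'$ at time $s$ to $y'$ at time $t$, while staying within distance $h^3$ of $\gamma$.

\begin{lemma}\label{lemma5}
There are constants $C$ and $h_0>0$, depending only on the network and the ray, such that for each window with $h\le h_0$,
\begin{equation}\label{4_window}
\log P_n^h(x',y')\le-n\,I_{s,t}(x',y')+n^{1/3}\big[Ch^{4/3}-2h\Lambda_*+o(1)\big]
\end{equation}
as $n\to\infty$, uniformly in $x'$ and $y'$, in each of the following cases:
\begin{enumerate}
\item[(a)] $\Lambda_*=0$;
\item[(b)] $\Lambda_*=(1-\eta)^2\Lambda(t_0)$, where $t_0$ is regular, $\eta\in(0,1)$, and $h$ is small enough in terms of $t_0$ and $\eta$.
\end{enumerate}
\end{lemma}

\noindent\emph{Proof.} We may assume that $x'$ and $y'$ are within $h^3$ of $\gamma(s)$ and $\gamma(t)$. We write $\gamma^\circ=\gamma(t_0)$, $p^\circ=p(t_0)$ and $u=u_{t_0}$, and choose the box of section 3 to contain $\gamma$ in its interior. In case (a) we put $W=0$. In case (b) we put
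$$W(\tau,z)=(1-\eta)\,\chi(\tau)\,u(z-\gamma^\circ),$$
where $\chi$ is the indicator of $|\tau-t_0|\le(1-\eta)h$. The slopes of $W$ are bounded independently of $t_0$ and $\eta$.

\emph{Step 1: the phase.} Let $\varrho=C_1h\le1$, with $C_1$ to be chosen. For $\tau\in[s,t]$ and $z\in\RR^d$ define
\begin{equation}\label{4_psi}
\psi(\tau,z)=\min_{\omega(\tau)=z}\bigg\{p^\circ\cdot(\omega(s)-x')+\varrho\,|\omega(s)-x'|+\int_s^\tau(\bar L-W)\bigg\}.
\end{equation}
The minimum is attained, since $\bar L$ is convex and superlinear in $v$ and the other terms grow at most linearly. By Lemma \ref{lemma1} and the remark after it, the momentum $q$ of a minimizer satisfies $|q(s)-p^\circ|\le\varrho$. If $\omega(s)\ne x'$ then $q(s)=p^\circ+\varrho e$, where $e$ is the unit vector along $\omega(s)-x'$. As $\dot q$ is bounded while $|q-p^\circ|\le2$, for small $h$ the speed is bounded and $q=q(s)+O(h)$. These bounds do not depend on $C_1$.

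Translating minimizers, and using the dynamic programming principle, we see that $\psi$ is locally Lipschitz. Where $\nabla\psi$ exists it equals the final momentum of a minimizer. Extending a minimizer with any velocity $v$ gives $\psi_\tau+v\cdot\nabla\psi\le\bar L-W$. Thus almost everywhere
\begin{equation}\label{4_sub}
\psi_\tau+\bar H(\tau,z,\nabla\psi)+W\le0,\qquad|\nabla\psi-p^\circ|\le\varrho+Ch .
\end{equation}

Now let $\omega$ be a minimizer for $\psi(t,y')$. Then $\omega=\gamma^\circ+O(h)$, so $\omega$ stays in the box. We claim that $\omega(s)=x'$. Otherwise
$$y'-\omega(s)=2hH_p(t_0,\gamma^\circ,p^\circ+\varrho e)+O(h^2),\qquad y'-x'=2hH_p(t_0,\gamma^\circ,p^\circ)+O(h^2).$$
Subtracting and using the strong convexity of $H$ in $p$, we get $0<e\cdot(\omega(s)-x')\le-c\varrho h+Ch^2$. We fix $C_1$ so large that this is impossible.

\emph{Step 2: $W$ vanishes along $\omega$.} Only case (b) with $u\not\equiv0$ needs an argument. Let $K=\{k:\gamma_k^\circ=c_k\}$ and $\xi=(\omega_k-c_k)_{k\in K}$. We regard $u$ as a function of $\xi$, and let $A_K$ be the principal submatrix of $A(t_0)$ indexed by $K$. For small $h$ the coordinates outside $K$ do not meet their interfaces. For $k\in K$ we have $\dot\omega_k=\dot\gamma_k(t_0)+O(h)=O(h)$, so the corners of the rates affect $\frac{d}{d\tau}r_j(\tau,\omega(\tau))$ only by $O(h)$. Differentiating $\dot\omega=H_p(\tau,\omega,q)$ therefore gives, almost everywhere,
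$$\ddot\omega=\ddot\gamma(t_0)+A(t_0)\big[\dot q-\dot p(t_0)\big]+O(h).$$
For $k\notin K$ we have $\dot q_k-\dot p_k(t_0)=O(h)$. For $k\in K$, (\ref{2_ray}) and (\ref{2_u}) show that
$$-\partial_k^\pm(H+W)-\dot p_k(t_0)=\big[1-(1-\eta)\chi\big]\partial_k^\pm u(\xi)+O(h).$$
Since $\ddot\gamma_k(t_0)=0$ for $k\in K$, we conclude from (\ref{3_EL}) that
\begin{equation}\label{4_accel}
\ddot\xi=\big[1-(1-\eta)\chi\big]A_K\,g+O(h),
\end{equation}
where $g=g(\tau)$ is a subgradient of the convex function $u$ at $\xi(\tau)$.

Let $D(\xi)$ be the distance from $\xi$ to the closed convex cone $\{u=0\}$, in the norm $(\xi\cdot A_K^{-1}\xi)^{1/2}$, and let $\xi^*$ be the nearest point of the cone. Each term of $u$ is either zero or at least $c|\xi_k|$, so $u\ge cD$, with $c$ depending on $t_0$. Off the cone $D$ is convex and differentiable, with $\nabla D=A_K^{-1}(\xi-\xi^*)/D$. The subgradient inequality gives
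$$\nabla D\cdot A_Kg=\frac{g\cdot(\xi-\xi^*)}{D}\ge\frac{u(\xi)-u(\xi^*)}{D}\ge c .$$
By (\ref{4_accel}) and convexity, $\frac{d^2}{d\tau^2}D(\xi(\tau))\ge c\eta-Ch\ge c\eta/2$ in the sense of distributions, on the open set of times where $D>0$.

Suppose that $D>0$ at a time where $\chi=1$. From there we move in a direction of time in which $D$ does not initially decrease. Then $D$ stays positive and grows at least quadratically, and at the end of the window it is at least $c\eta(\eta h)^2/4$. But $\omega$ runs from $x'$ to $y'$ and $t_0$ is regular, so $|\xi|=o(h^2)$ at both ends. This is a contradiction for small $h$. Hence $W$ vanishes along $\omega$, and in both cases
\begin{equation}\label{4_exact}
\psi(s,x')=0,\qquad\psi(t,y')=\int_s^tL(\tau,\omega,\dot\omega)\,d\tau\ge I_{s,t}(x',y').
\end{equation}

\emph{Step 3: the energy estimate.} Let $\psi^\varepsilon$ be the convolution of $\psi$ in $z$ with a centered Gaussian density of width $\varepsilon=h^{1/3}n^{-2/3}$. By (\ref{4_sub}) the function $\psi-p^\circ\cdot z$ has Lipschitz constant $O(h)$ in $z$, so
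$$|\psi^\varepsilon-\psi|\le Ch\varepsilon,\quad|\nabla\psi^\varepsilon-p^\circ|\le Ch,\quad|\nabla^2\psi^\varepsilon|\le Ch/\varepsilon,\quad|\nabla^3\psi^\varepsilon|\le Ch/\varepsilon^2 .$$
Since $\bar H$ is convex in $p$, and $\bar H+W$ is Lipschitz in $z$ for bounded $p$, we also have
\begin{equation}\label{4_subeps}
\psi^\varepsilon_\tau+\bar H(\tau,z,\nabla\psi^\varepsilon)+W\le C\varepsilon .
\end{equation}

We use $\psi^\varepsilon$ in (\ref{3_aV})--(\ref{3_energy}), starting from $x'$ and killing the chain outside a ball of radius $Ch$ about $\gamma^\circ$ that contains the tube. The exponents in $a_j(\tau,z)$ and $a_j(\tau,z-j/n)$ are
$$j\cdot\nabla\psi^\varepsilon\pm\frac1{2n}\,j\cdot\nabla^2\psi^\varepsilon j+O\Big(\frac{h}{n^2\varepsilon^2}\Big),$$
and $h/(n\varepsilon)^2=\varepsilon$. The middle terms cancel to first order when the two rates are averaged, and their squares are $O(\varepsilon)$. So for large $n$ the average is $r_j(\tau,z)e^{j\cdot\nabla\psi^\varepsilon}+O(\varepsilon)$. By (\ref{4_subeps}) the expression in braces in (\ref{3_energy}) is then at most $n(C\varepsilon-W)$.

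In case (a) this gives $\frac{d}{d\tau}\log\|f\|\le Cn\varepsilon$. In case (b), for small $h$ we have $a_j\ge(1-\eta)a_j^\circ$ on all edges that touch the ball, and hence
$$\frac{d}{d\tau}\log\|f\|\le Cn\varepsilon-(1-\eta)\,\chi(\tau)\,\Lambda_n(t_0).$$
Now $\|f(s)\|=1$. By (\ref{3_tilt}) and (\ref{4_exact}),
$$P_n^h(x',y')\le\exp\big[-nI_{s,t}(x',y')+Cnh\varepsilon\big]\,\|f(t)\|.$$
Since $nh\varepsilon=h^{4/3}n^{1/3}$, (\ref{4_window}) follows from Lemma \ref{lemma4}. \done

We can now finish the proof of Theorem \ref{theorem1}. Let $\gamma$ be an optimal ray and let $\eta\le h_0$ be small. Consider the windows of type (b) with $h\le\eta$ on which the mean of $\Lambda$ is at most $\Lambda(t_0)+\eta$. Almost every time is the center of arbitrarily short windows of this kind. By Vitali's covering theorem, finitely many disjoint ones cover $[0,T]$ apart from a set of length at most $\eta$. We divide the rest into finitely many windows of type (a) with $h\le\eta$, and let $\delta$ be the smallest value of $h^3$ over all the windows.

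We multiply the bounds (\ref{4_window}) and sum over the states at the division points, whose number is polynomial in $n$. For each choice of these states the actions $I_{s,t}$ add up to at least $I(x_n,y_n)$, which is $I(x,y)+O(1/n)$ by Lemma \ref{lemma2}. Also $\sum h^{4/3}\le T\eta^{1/3}$. Hence for large $n$
\begin{equation}\label{4_tube}
\log\PP\big[X(T)=y_n,\ \|X-\gamma\|_\infty<\delta\big]\le-nI(x,y)-n^{1/3}\bigg[\int_0^T\Lambda\,dt-C\eta^{1/3}\bigg].
\end{equation}
Given any tolerance, we choose $\eta$ for each optimal ray so that $C\eta^{1/3}$ is below it. The set of optimal rays is compact, so finitely many of the resulting tubes cover a uniform neighborhood of it. The remaining paths are controlled by (\ref{3_local}). This gives the upper bound in (\ref{2_th1}), and Theorem \ref{theorem1} is proved.

To obtain Theorem \ref{theorem2}, let $\Xi_n$ and $\Xi$ be the left and right sides of (\ref{2_th2}). For fixed $\alpha\in[-1,1]$ we repeat the upper bound with the extra weight $\exp(-\alpha n^{1/3}\Xi_n)$, keeping the same phases $\psi^\varepsilon$. During $[t_1,t_2]$ this adds the term $-\alpha n^{1/3}g(n^{2/3}(z_k-c_k))$ to $V$ in (\ref{3_energy}). Let $\Lambda^\alpha(t)$ be defined by (\ref{2_Lambda}) with the potential $u_t(\xi)+\alpha g(\xi_k)$ on this interval, and let $\Lambda^\alpha=\Lambda$ elsewhere. Lemma \ref{lemma4} holds with the added term and with $\Lambda^\alpha$ in place of $\Lambda$, because $g$ is bounded and Lipschitz and $\|\phi-f\|_{L^2}\to0$ in its proof.

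We choose the windows of type (b) to avoid $t_1$ and $t_2$, and include the fraction $(1-\eta)\chi$ of the new term in (\ref{4_Lambdan}). The rest of that term, and its contribution on the windows of type (a), changes the exponent by at most $C\eta n^{1/3}$. So (\ref{4_tube}) holds for the weighted expectation, with $\Lambda^\alpha$ in place of $\Lambda$. The paths outside the tube are still negligible by (\ref{3_local}). Dividing by $P_n$ and using Theorem \ref{theorem1} we get
$$\limsup_{n\to\infty}\,n^{-1/3}\log\EE\Big[e^{-\alpha n^{1/3}\Xi_n}\,\Big|\,X(T)=y_n\Big]\le-\int_{t_1}^{t_2}(\Lambda^\alpha-\Lambda)\,dt .$$
On $[t_1,t_2]$ the eigenvalue problem reduces to one dimension, where the lowest eigenvalue is simple and isolated. Thus $(\Lambda^\alpha-\Lambda)/\alpha\to\int g\phi_t^2\,d\xi$ as $\alpha\to0$, and this quotient is bounded by $\sup|g|$. The right side above is therefore $-\alpha\Xi+o(\alpha)$. Markov's inequality, with small $\alpha$ of either sign, gives (\ref{2_th2}).

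Finally, we multiply the equation for $\phi_t$ by $\phi_t'$ and integrate, which gives $\int u_t'\phi_t^2\,d\xi=0$. This says that $\int_0^\infty\phi_t^2\,d\xi=\sigma_k(t)$. Approximating the indicator of $[0,\infty)$ from above and below by Lipschitz functions completes the proof of Theorem \ref{theorem2}.

\section{Analysis for crossing rays}

We now prove Theorem \ref{theorem3}. Off the interfaces (\ref{2_ray}) is a smooth Hamiltonian system, and by the implicit function theorem a transversal crossing time depends smoothly on the data. So a crossing ray is determined by the value of $(\gamma,p)$ at any one time, and nearby initial data give crossing rays. These depend smoothly on the data, except at the crossing times. Since $\dot\gamma$ is continuous at a crossing, the position is a $C^1$ function of time and data throughout, while the momentum is Lipschitz.

The derivatives $(\xi,\varpi)$ of $(\gamma,p)$ with respect to the data are the Jacobi fields. They satisfy
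\begin{equation}\label{5_jacobi}
\dot\xi=B\xi+A\varpi,\qquad\dot\varpi=-B^{\mathsf T}\varpi+\sum_id_i\,\xi_{k_i}(\tau_i)\,e_{k_i}\,\delta(t-\tau_i),\qquad d_i=\frac{\kappa_{k_i}(\tau_i)}{|\dot\gamma_{k_i}(\tau_i)|},
\end{equation}
where the jumps come from the displacement of the crossing times. Now put $\omega=\gamma+\varepsilon\xi$ in (\ref{3_excess}), with $\xi$ Lipschitz and zero at both ends. The term $U$ is non-zero only for times within $O(\varepsilon)$ of some $\tau_i$. We find that $\cS(\omega)-\cS(\gamma)=\frac12\varepsilon^2\cS''(\xi)+o(\varepsilon^2)$, with
\begin{equation}\label{5_second}
\cS''(\xi)=\int_0^T(\dot\xi-B\xi)\cdot A^{-1}(\dot\xi-B\xi)\,dt+\sum_id_i\,\xi_{k_i}(\tau_i)^2 .
\end{equation}
For an optimal ray, $\cS''\ge0$ on $H_0^1(0,T)$. Any $\xi$ in this space with $\cS''(\xi)=0$ solves the Euler equation of (\ref{5_second}), which is (\ref{5_jacobi}). Also, for a Jacobi field the part of (\ref{5_second}) that comes from a subinterval equals the increment of $\varpi\cdot\xi$ over it.

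We first consider item (i). By Lemma \ref{lemma2}, optimal rays with nearby end points have nearby initial momenta. The inverse function theorem then shows that they are unique and non-degenerate, and that $I$ and $G$ are smooth. Let $(\gamma_n,p_n)$ be the optimal ray from $x_n$ to $y_n$.

By non-degeneracy $\cS''$ is positive definite on $H_0^1$. It differs from $\int\dot\xi\cdot A^{-1}\dot\xi\,dt$ by a weakly continuous form, so it is coercive. If only $\xi(T)=0$, we write $\xi$ as $(1-t/T)\xi(0)$ plus an element of $H_0^1$. This shows that for a large constant $R$,
\begin{equation}\label{5_R}
\cS''(\xi)+R|\xi(0)|^2>0\quad\textrm{whenever }\xi\not\equiv0\textrm{ and }\xi(T)=0 .
\end{equation}
Let $(Y,\Pi)$ be the matrix solution of (\ref{5_jacobi}) with $Y(0)=\mathrm{Id}$ and $\Pi(0)=R\,\mathrm{Id}$. Then $Y(t)$ is invertible on $[0,T]$. Indeed, if $Y(t_1)v=0$ with $v\ne0$, then the function equal to $Yv$ before $t_1$ and to zero afterwards makes the left side of (\ref{5_R}) vanish.

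It follows that the rays with initial data $(w,\,p_n(0)+R(w-x_n))$, for $w$ near $x_n$, cover a tube of fixed radius about $\gamma$ exactly once. We define $\psi_n$ in this tube as the action along these rays, plus the initial value $p_n(0)\cdot(w-x_n)+\frac R2|w-x_n|^2$. By the method of characteristics, $\nabla\psi_n$ is the momentum and $\partial_t\psi_n+H(t,z,\nabla\psi_n)=0$. These relations persist through a crossing, because there the position and the action are $C^1$ in $(t,w)$ and the momentum is continuous. We have $\psi_n(T,y_n)-\psi_n(0,x_n)=I(x_n,y_n)$, and $\nabla\psi_n$ is Lipschitz uniformly in $n$. For $t\ne\tau_i$ the $\psi_n$ converge smoothly near $\gamma(t)$, and their Hessians at $\gamma(t)$ tend to the symmetric matrix $S=\Pi Y^{-1}$. We put $M=B+AS$, so that $\dot Y=MY$.

We use $\psi_n$ in (\ref{3_aV}). In a slightly smaller tube the $a_j$ are bounded above and below and are uniformly Lipschitz in $z$. The potential $V=n\sum_j(a_j-r_je^{j\cdot\nabla\psi_n})$ is bounded. It tends to $v(t)=\frac12\tr(AS)$ as $n\to\infty$ and $z\to\gamma(t)$, for $t\ne\tau_i$. We extend $a_j$ and $V$ to all $z$ by projecting $z$ onto the cross section of this tube. The extended chain has drift $\dot\gamma_n+O(1/n)$ on $\gamma_n$, so it leaves the tube with probability $O(e^{-cn})$. By (\ref{3_local}) and (\ref{3_tilt}), for any $t$,
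\begin{equation}\label{5_pair}
e^{nI(x_n,y_n)}P_n=\sum_zf(t,z)f^*(t,z)+O(e^{-cn}).
\end{equation}
Here $f(t,z)$ and $f^*(t,z)$ are the transition probabilities of the extended chain, weighted by $\exp\int V$, from $(0,x_n)$ to $(t,z)$ and from $(t,z)$ to $(T,y_n)$.

In reversed time $f^*$ solves the forward equation for the chain that starts at $y_n$ and jumps from $z+j/n$ to $z$ at rate $na_j(t,z)$. Its potential is $V+n\sum_j[a_j(t,z-j/n)-a_j(t,z)]$, which is bounded and tends to $v-\tr M$ along the ray. Both chains follow $\gamma_n$. By the martingale central limit theorem and Gronwall's inequality, $\sqrt n(X-\gamma_n)$ converges for each of them to the Gaussian solution of the linearized equation. The crossing times do not affect this, since the drifts are uniformly Lipschitz.

Put $\Gamma(t)=\int_0^tY^{-1}AY^{-\mathsf T}d\tau$. As measures in the variable $\sqrt n(z-\gamma_n(t))$, $f$ and $f^*$ thus converge weakly to centered Gaussian measures, whose masses and covariances are
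\begin{equation}\label{5_gauss}
e^{\int_0^tv},\quad Y(t)\Gamma(t)Y(t)^{\mathsf T}\qquad\textrm{and}\qquad e^{\int_t^Tv}\,\frac{\det Y(t)}{\det Y(T)},\quad Y(t)\big[\Gamma(T)-\Gamma(t)\big]Y(t)^{\mathsf T}.
\end{equation}
The same is true along times $t_n\to t$.

To pass to the limit in (\ref{5_pair}) we need convergence in $L^2$. From (\ref{3_energy}),
$$\frac{d}{dt}\|f\|^2\le C\|f\|^2-cn\sum_j\|\Delta_jf\|^2 .$$
We combine this with $\|f\|_{\ell^1}\le C$ and the Nash inequality on $\ZZ^d$, $\|f\|^{2+4/d}\le C\|f\|_{\ell^1}^{4/d}\sum_j\|\Delta_jf\|^2$ (see \cite{cks}). This gives $\|f(t)\|^2\le C(nt)^{-d/2}$, and likewise $\|f^*(t)\|^2\le C(n(T-t))^{-d/2}$. Integrating the differential inequality, we find $t_n\in[T/3,2T/3]$ at which $\sum_j\|\Delta_jf\|^2\le Cn^{-1-d/2}$. It suffices to consider subsequences along which $t_n$ converges.

We view $n^{d/2}f(t_n)$ and $n^{d/2}f^*(t_n)$ as step functions of the scaled variable. Both are bounded in $L^2$, and translating the first by a vector $w$ changes it by at most $C(|w|+n^{-1/2})$ in $L^2$. The first is therefore uniformly close to its convolution with a narrow Gaussian, and that convolution converges in $L^2$ because the measures converge weakly. So the first function converges strongly in $L^2$, and the second converges weakly. By (\ref{5_gauss}),
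$$\sum_zff^*\sim(2\pi n)^{-d/2}\,\frac{e^{\int_0^Tv}}{\det Y(T)\,\sqrt{\det\Gamma(T)}} .$$
Direct substitution shows that $(Y\Gamma,\ \Pi\Gamma+Y^{-\mathsf T})$ solves (\ref{5_jacobi}) with initial value $(0,\mathrm{Id})$. Hence $\partial\gamma(T)/\partial p(0)=Y(T)\Gamma(T)$. Also $\det Y(T)=\exp\int_0^T(\tr B+2v)\,dt$. The last display is therefore $(2\pi n)^{-d/2}G(x,y)$, which proves (\ref{2_th3_1}).

For item (ii), we note that $x$ is on no interface and that the optimal rays have bounded speed, so any small $s$ is admissible. Let $\gamma$ be an optimal ray. Its restriction to $[0,s]$ is the only optimal ray from $x$ to $\gamma(s)$. For if we splice any other one to the rest of $\gamma$, we obtain an optimal ray that has the same data as $\gamma$ at time $T$, and so coincides with it. The restriction is also non-degenerate. Indeed, a Jacobi field that vanishes at $0$ and $s$, extended by zero, has $\cS''=0$. It then solves (\ref{5_jacobi}) on all of $[0,T]$, and hence vanishes identically. The same arguments apply on $[s,T]$.

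So item (i) applies to both pieces for all $w$ in a small neighborhood $\mathcal N$. It holds uniformly in $w$, because we proved it along arbitrary convergent sequences. We insert it in the Chapman-Kolmogorov sum at time $s$. The terms with $w\notin\mathcal N$ are negligible by (\ref{3_local}). The function $I_{0,s}(x,w)+I_{s,T}(w,y)$ attains its minimum precisely at the points $\gamma(s)$, so only an arbitrarily small neighborhood of these points contributes. There its gradient is arbitrarily small, and the summand is asymptotically constant over each lattice cell. We may thus replace the sum by $n^d$ times the integral, which gives (\ref{2_th3_2}) and completes the proof of Theorem \ref{theorem3}.

We finally verify the statement about the $M/M/n$ queue with constant rates $\lambda<\mu$. Suppose that a ray has $\gamma(t)=1$ and $\dot\gamma(t)=0$. Then $\lambda e^p=\mu e^{-p}$, so $p(t)>0$. Almost everywhere we have $\ddot\gamma=0$ where $\gamma\ge1$, and $\ddot\gamma=A\mu(1-e^{-p})-\mu e^{-p}\dot\gamma$ where $\gamma<1$. The last expression is positive near $t$. So $\gamma$ is convex near $t$ and has its minimum there, which forces $\gamma\ge1$ and then $\gamma\equiv1$ near $t$. The set of such times is thus both open and closed. If $x,y\ne1$ it is empty, and every ray from $x$ to $y$ is a crossing ray.

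\section{Two examples}

Here we prove Theorem \ref{theorem4}. We shall use the fact that, at a point where $\gamma_k=c_k$ and $\dot\gamma_k=0$, the acceleration $\ddot\gamma_k$ is an affine function of $\sigma_k$ with slope $A_{kk}\kappa_k$.

In item (i) we have $H=\lambda(e^p-1)+\min(x,1)(e^{-p}-1)$. We take $\gamma\equiv1$ and $p=-\frac12\log\lambda$. Then
$$H_p=0,\qquad m=\kappa=\sqrt\lambda-1>0,\qquad A=2\sqrt\lambda,\qquad L=\big(\sqrt\lambda-1\big)^2,$$
and $\dot p=-(1-\sigma)\kappa$ holds with the stated $\sigma$, which lies in $(0,1)$. So this is a ray, and by the remark after (\ref{3_excess}) it is the unique optimal one. Now (\ref{2_th4_1}) follows from Theorem \ref{theorem1} and (\ref{2_one}).

At any time close to $T$ we may switch $\sigma$ to $1$ or to $0$. The path then leaves the interface upward or downward, respectively, and remains a ray with $\kappa>0$. The same can be done backward in time near $t=0$. As the two switching times vary, the end points of these optimal rays fill a neighborhood of $(1,1)$, and all of these rays creep. This proves item (i).

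In item (ii) we have $c_1=1$, $\mu_{12}=b$, $\mu_{10}=1-b$, $\theta_{10}=1$, $\theta_{12}=0$ and $\mu_{20}=\theta_{20}=\nu$. Thus $\kappa_2=0$, and we may take $c_2$ so large that it is never reached by the ray below. We construct a ray that leaves the fluid equilibrium $x^*=(\lambda,b/\nu)$ at $t=-\infty$. The equation for $p_2$ is solved by $e^{p_2}=1+e^{\nu t}/b$. With $\zeta=e^{p_1}$ we then have $\kappa_1=e^{\nu t}/\zeta>0$, and the other equations in (\ref{2_ray}) give
\begin{equation}\label{6_ray}
\dot\zeta=\zeta-1-(1-\sigma_1)e^{\nu t},\qquad\dot\gamma_1=\lambda\zeta-\frac{\gamma_1+e^{\nu t}\min(\gamma_1,1)}{\zeta},
\end{equation}
\begin{equation}\label{6_gamma2}
\gamma_2(t)=\big(1+be^{-\nu t}\big)\int_{-\infty}^te^{\nu s}\,\frac{\min(\gamma_1(s),1)}{\zeta(s)}\,ds .
\end{equation}
The ray has three phases.

In the first phase $\sigma_1=1$. For $\alpha>0$, the equations for $\gamma_1>1$ have the solution
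$$\zeta=1+\alpha e^t,\qquad\frac{\gamma_1-1}{\zeta}=\lambda-\frac1\zeta-\int_{-\infty}^te^{-(t-s)}\,\frac{e^{\nu s}}{\zeta(s)^2}\,ds .$$
Since $\nu<2$, the right side tends to $\lambda-1$ as $t\to-\infty$ and to $\lambda$ as $t\to+\infty$, locally uniformly in $\alpha$. So its infimum over $t$ is continuous in $\alpha$. This infimum is negative for small $\alpha$, as we see by setting $\alpha=0$ at a fixed large $t$. It is positive for large $\alpha$, since $e^{\nu s}/\zeta^2\le C\alpha^{-\nu}$. We choose $\alpha$ so that it is zero, and let $t_1$ be the first time at which it is attained. Then $\gamma_1>1$ before $t_1$, while $\gamma_1(t_1)=1$, $\dot\gamma_1(t_1)=0$ and $\ddot\gamma_1(t_1^-)\ge0$.

In the second phase, which lasts until an arbitrary time $t_2>t_1$, we set $\gamma_1=1$. Then (\ref{6_ray}) requires
\begin{equation}\label{6_creep}
\zeta=\sqrt{\frac{1+e^{\nu t}}{\lambda}},\qquad(1-\sigma_1)e^{\nu t}=\zeta-1-\dot\zeta=\frac{(2-\nu)\zeta^2-2\zeta+\nu/\lambda}{2\zeta}.
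\end{equation}
This $\zeta$ is continuous at $t_1$, since $\dot\gamma_1(t_1)=0$, and it increases from $\zeta(t_1)>1$. The quadratic in (\ref{6_creep}) is convex and is negative at $\zeta=1$. It is non-negative at $\zeta(t_1)$, because $\ddot\gamma_1(t_1^-)\ge0$ means that $\sigma_1(t_1^+)\le1$. Hence it is positive for $t>t_1$, so that $\sigma_1<1$. Also $\zeta-1-\dot\zeta<\lambda\zeta^2-1=e^{\nu t}$, so that $\sigma_1>0$. Thus station 1 is trapped on $(t_1,t_2]$.

In the third phase $\sigma_1=0$. Now $\dot\zeta=\zeta-1-e^{\nu t}$ is negative and decreasing, so $\zeta$ reaches $1$ at a finite time $t_3$, where we stop. The ratio $w=\gamma_1/\zeta$ satisfies $\dot w=\lambda-w$ and starts below $1$, so it increases. Hence $\dot\gamma_1=\lambda\zeta-(1+e^{\nu t})w$ decreases from zero, and $0<\gamma_1<1$ on $(t_2,t_3]$, as is required.

The value $\gamma_2(t_3)$ is continuous in $t_2$. By (\ref{6_gamma2}) it exceeds $\int_{t_1}^{t_2}e^{\nu s}\zeta^{-1}ds$, which tends to infinity with $t_2$. So for every sufficiently large $y$ we can choose $t_2>t_1$ with $\gamma_2(t_3)=y$. Since $A_{11}=2\lambda\zeta$ in the second phase, we define, in accordance with (\ref{2_one}),
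\begin{equation}\label{6_IJ}
I_\infty(y)=\int_{-\infty}^{t_3}L(\gamma,\dot\gamma)\,dt,\qquad J_\infty(y)=\int_{t_1}^{t_2}\Big(\frac{\lambda e^{2\nu t}}{\zeta}\Big)^{1/3}\mathcal E(\sigma_1)\,dt>0 .
\end{equation}

We need only rough information on the stationary law $\pi_n$. Each customer leaves station 1 at rate $1$, so $Q_1$ is Poisson with mean $n\lambda$. The transfers to station 2 can be obtained from a Poisson stream of rate $nb$, by deleting some points at times when $Q_1<n$. So $Q_2$ is at most a Poisson variable with mean $nb/\nu$, and the mean of the difference is at most $(nb/\nu)\PP[Q_1<n]\to0$. Thus $\pi_n$ has all exponential moments, and $|X-x^*|\le n^{-0.45}$ with probability tending to one.

We define $\ell$ as in section 3, with the action integrated from $-\infty$. Since $p_1(t_3)=0$, we have $\ell(t_3,z)=I_\infty+p_2(t_3)(z_2-y)$, with $p_2(t_3)>0$. For the stationary process and any $s<t_1$, (\ref{3_tilt}) gives
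\begin{equation}\label{6_rep}
\EE\Big[F\,e^{n\ell(t_3,X(t_3))}\Big]=\sum_z\pi_n(z)\,e^{n\ell(s,z)}\,\EE^\ell_{s,z}\Big[F\,e^{-n\int_s^{t_3}U}\Big].
\end{equation}
Here $U\ge0$. Also $p(s)$, $\gamma(s)-x^*$ and the action up to time $s$ are exponentially small as $s\to-\infty$.

For the upper bound we take $F=1$ and let $s\to-\infty$ with $n$ fixed, so that $\sum_z\pi_n(z)e^{n\ell(s,z)}\to1$. For any $[s_1,s_2]\subset(t_1,t_2)$ we obtain
\begin{equation}\label{6_upper}
e^{nI_\infty}\,\PP[Q_2\ge ny]\le\sup_z\,\EE^\ell_{s_1,z}\Big[e^{-n\int_{s_1}^{s_2}U}\Big].
\end{equation}
Under $\PP^\ell$ the coordinate $X_1$ is by itself a birth-death chain, and $U$ depends only on it. On $[s_1,s_2]$ we have $U\ge c|X_1-1|$, and the drift of $X_1$ points toward $1$. Fix a small $\delta>0$. The paths with $|X_1-1|>\delta/2$ throughout $[s_1,s_1+\delta]$ contribute $O(e^{-cn})$ to (\ref{6_upper}). So do the paths that come within $\delta/2$ of $1$ and later move further than $\delta$ from it, by the exponential martingale inequality.

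For the remaining paths we apply (\ref{3_energy}) on $[s_1+\delta,s_2]$ to the chain $X_1$, killed when $|X_1-1|>\delta$. This gives
$$\frac{d}{dt}\log\|f\|\le C-(1-C\delta)\Lambda_n(t),$$
where $\Lambda_n\ge0$ is the one-dimensional version of (\ref{4_Lambdan}). The total mass of $f$ is at most $C\sqrt n\,\|f\|$. We use Lemma \ref{lemma4} and Fatou's lemma, and then let $\delta\to0$, $s_1\to t_1$ and $s_2\to t_2$. This proves the upper bound in (\ref{2_th4_2}).

For the lower bound we let $F$ be the indicator that $X(t_3)$ equals a lattice point within $O(1/n)$ of $\gamma(t_3)$, whose second coordinate is at least $y$. The left side of (\ref{6_rep}) is then at most $Ce^{nI_\infty}\PP[Q_2\ge ny]$. We take $s=-C\log n$, with $C$ so large that $|\gamma(s)-x^*|\le1/n$ and $n\ell(s,z)=O(1)$ for bounded $z$. We keep only the states with $|z-x^*|\le n^{-0.45}$.

Up to time $t_1-1$ the ray is bounded away from the interface. Near this part of the ray $U=0$, and under $\PP^\ell$ the drift of each coordinate is a decreasing Lipschitz function of that coordinate alone. By Doob's inequality the martingale part of $X$ stays below $n^{-0.45}$ on this interval, with probability tending to one. On that event $|X-\gamma|\le Cn^{-0.45}\log n=o(n^{-1/3})$ up to time $t_1-1$. The second case of Lemma \ref{lemma3}, applied on $[t_1-1,t_3]$, now shows that the right side of (\ref{6_rep}) is at least $\exp[-n^{1/3}J_\infty-o(n^{1/3})]$. This completes the proof of Theorem \ref{theorem4}.

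\end{document}
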